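# Finite-Sample Minimax Robustness of Hybrid Uncertainty Models: A Classification and a Quadratic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid uncertainty model intersects finitely many moment, $p$-point, band and $f$-divergence constraints, imposed on the observation or on statistics of it. For finite alphabets, this paper determines which hybrid models admit a finite-sample minimax robust test for all values of their bounds, centers and radii. Robustness is meant in the saddle-point sense, with randomized rules allowed. The models that qualify are those that split into independent groups of non-crossing total variation and probability constraints. For these models, every maximizer of a $u$-affinity is least favorable at every sample size, and a minimax test is constructed, even when Huber's stochastic ordering fails. Every other model has parameter values at which $N$ samples suffice, with $N$ arbitrarily large, while all larger classes that possess least favorable distributions need order $N^2$ samples. The exponent $2$ is sharp. The classification and the quadratic lower bound extend to infinite standard Borel spaces when the bands and balls constrain the whole observation and the moment functions have compact joint range.

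## I. Introduction

A detector designed for two nominal distributions can fail when the data follow slightly different ones. Minimax robust hypothesis testing guards against this by assigning a class $\mathscr G_j$ of distributions to each hypothesis $\mathcal H_j$ and minimizing the worst error probability. For a few classical models, one pair of least favorable distributions (LFDs) solves the problem for all priors and all sample sizes. For many other models, only the error exponents are known.

Gül [1] connected the two regimes through the $u$-affinity
$$D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu,\qquad u\in(0,1),$$
whose maximization gives the asymptotically minimax design. Finite-sample LFDs maximize $D_u$ whenever they exist. The same work proposes hybrid models, in which constraints of several types are imposed together, and treats them numerically on a finite grid.

Two questions remain. For which models is the asymptotic design exactly minimax at finite sample sizes? When it is not, what is the cost of enlarging the classes until an exact solution exists? This paper answers the first question at the level of models and determines the worst-case order of the cost in the second.

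### A. Related work

Huber [2] solved the contamination and total variation models. Huber and Strassen [3] extended the solution to $2$-alternating capacities. Band models were treated in [4], [5], $p$-point classes in [6], and moment classes in [7], [8]. A survey is given in [9].

On the negative side, a class that has LFDs against every simple alternative must be $2$-alternating [3, Sec. 7]. This converse does not cover moment or marginal models, in which simple hypotheses need not be expressible, and it does not measure the loss. LFDs are known not to exist in general for Hellinger balls, a result of Birgé reported in [10], or for Kullback–Leibler balls [11]. The asymptotic design was developed in [12]. An example in [13] shows that a pair can maximize every $D_u$ without being least favorable. Recent work also treats the sample complexity of contamination models [14] and asymptotically instance-optimal robust tests [15].

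The closest positive result is due to de Oliveira, Ishii and Lin [16]. They consider one vector of signals with exactly known marginals and unknown dependence. With two states, they show that the worst joint experiment is the Blackwell supremum of the marginal experiments, described in [17], and they build optimal strategies from binary comparisons. Their construction is used in Section III-B. There the marginals are also uncertain, and the number of observed vectors is arbitrary.

### B. Summary of the paper and its contributions

A *model* fixes the form of the constraints. Its *parameters* are the bounds, centers and radii, chosen separately for the two hypotheses. The contributions are as follows.

1. On a finite alphabet, the hybrid models that are finite-sample minimax robust for all parameters are characterized by a combinatorial condition. They are called forest models (Theorem II.1).
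2. Every other hybrid model on a finite alphabet has parameters at which any enlargement with LFDs squares the sample size, up to a constant. No pair of compact convex classes on a finite alphabet costs more (Proposition IV.5).
3. The dependence of the LFDs on $u$ is used in [1] as a diagnostic. For hybrid models on finite alphabets it is shown to be exact: a common maximizer of all $D_u$ exists for all parameters if and only if a finite-sample solution does (Corollary II.2).
4. An exactly minimax test is constructed for sensors with unknown mutual dependence whose marginal classes satisfy Huber's ordering (Theorem III.2). The joint classes need not satisfy that ordering (Section VI-A).
5. On infinite standard Borel spaces, the classification is obtained for bands and balls on the whole observation, combined with moment functions of compact joint range (Theorem V.1).

### C. Outline of the paper

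Section II defines the models and states the main theorem. Section III constructs the tests, and Section IV proves the converse and the quadratic gap. Section V treats infinite observation spaces. Section VI gives examples, and Section VII concludes the paper. Two longer proofs are placed in the appendices.

### D. Notations

Distributions are written in upper case and their densities, with respect to any common dominating measure, in lower case. The $n$-fold product of $G$ is $G^n$, and the law of a statistic $T$ under $G$ is $G^T$. The point mass at $\omega$ is $\delta_\omega$, and the indicator of $A$ is $1_A$. Total variation is normalized as $D_{\mathrm{TV}}(G,F)=\sup_A|G(A)-F(A)|$. A test is a measurable function with values in $[0,1]$, giving the probability of deciding for $\mathcal H_1$.

## II. Hybrid Models and Their Classification

### A. Minimax Robustness Concepts

Let $Y_1,\dots,Y_n$ be i.i.d. observations in a standard Borel space $\Omega$, with law $G_j\in\mathscr G_j$ under $\mathcal H_j$. For priors $\pi_0,\pi_1$, the error probability of a test $\delta$ is
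$$P_E(\delta,G_0,G_1)=\pi_0\,\mathbb E_{G_0^n}[\delta]+\pi_1\,\mathbb E_{G_1^n}[1-\delta].$$

**Definition II.1.** A pair $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ is *least favorable at sample size $n$* if it maximizes $\min_\delta P_E$ for every prior. It is *finite-sample minimax robust (FMR)* if, for every $n$ and every prior, some test $\hat\delta$ satisfies
$$P_E(\hat\delta,G_0,G_1)\le P_E(\hat\delta,\hat G_0,\hat G_1)\le P_E(\delta,\hat G_0,\hat G_1)\tag{1}$$
for all tests $\delta$ and all $(G_0,G_1)\in\mathscr G_0\times\mathscr G_1$.

An FMR pair is least favorable at every sample size. The classical sufficient condition for (1) is *Huber's ordering*: some version $\hat l:\Omega\to[0,\infty]$ of $\hat g_1/\hat g_0$ satisfies
$$G_0[\hat l>t]\le\hat G_0[\hat l>t],\qquad G_1[\hat l>t]\ge\hat G_1[\hat l>t]\tag{2}$$
for all $t$ and all $G_j\in\mathscr G_j$. In [1], finite-sample robustness is identified with (2). Section VI-A shows that (1) is strictly weaker. The negative results below apply to both notions.

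**Definition II.2.** The *sample size* $N=N(\mathscr G_0,\mathscr G_1)$ is the least $n$ for which some test has both error probabilities at most $1/4$ throughout the classes. Further, $N_{\mathrm{LF}}$ is the infimum of $N(\mathscr G_0',\mathscr G_1')$ over all sets of distributions $\mathscr G_j'\supseteq\mathscr G_j$ that contain a pair that is least favorable for them at some sample size.

Thus $N_{\mathrm{LF}}\ge N$. It is a lower bound on the cost of covering the classes by band models, capacities or any other classes with LFDs.

### B. Hybrid and Forest Models

Let $\Omega$ be finite. A *hybrid model* is a nonempty finite list of constraints, indexed by $k$, of the following two kinds.

- A *moment constraint* is $a\le\mathbb E_G[h_k]\le b$. The nonconstant function $h_k$ is fixed, and $-\infty\le a\le b\le\infty$ are parameters.
- A *ball* is $D_{f_k}(G^{T_k},F)\le\rho$. The nonconstant statistic $T_k$ and the function $f_k$ are fixed. The distribution $F$ on $T_k(\Omega)$ and the radius $\rho\in[0,\infty]$ are parameters.

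Each $f=f_k$ is convex and finite on $(0,\infty)$, with $f(1)=0$ and $f>0$ elsewhere. The divergence is
$$D_f(G,F)=\int f(dG_{\mathrm{ac}}/dF)\,dF+f'(\infty)\,G_{\mathrm s}(\Omega),$$
where $G=G_{\mathrm{ac}}+G_{\mathrm s}$ is the Lebesgue decomposition and $f(0)$, $f'(\infty)$ are limits. If $f$ is linear on each side of $1$, then $D_f$ is a multiple of $D_{\mathrm{TV}}$, and the ball is a *total variation ball*. Band and $p$-point classes are lists of moment constraints whose functions are indicators.

Parameters are chosen separately for $\mathcal H_0$ and $\mathcal H_1$, subject only to the classes being nonempty. A constraint is *vacuous* if its bounds or radius are infinite. It is *pinned at $Q$* if $a=b=\mathbb E_Q[h_k]$, or if $F=Q^{T_k}$ and $\rho=0$.

Let $V$ be the linear span of the constants, the functions $h_k$, and all functions of each $T_k$. Membership in a class depends only on the expectations of functions in $V$. Pinning every constraint at $Q$ fixes all these expectations. For a basis $v_1,\dots,v_d$ of $V$, put
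$$K=\operatorname{conv}\{(v_1(\omega),\dots,v_d(\omega)):\omega\in\Omega\},$$
and let $\Omega^*$ be the set of points mapped to vertices of $K$. If all $h_k$ are indicators, then $\Omega^*=\Omega$. In general, there is a Markov kernel $M$ from $\Omega$ to $\Omega^*$ with
$$\int v(\omega')\,M(\omega,d\omega')=v(\omega),\qquad v\in V.\tag{3}$$
Consequently, each $v\in V$ attains its extrema on $\Omega^*$, and each $T_k$ takes all its values there.

Let $\mathscr A_k$ be the algebra on $\Omega^*$ generated by $h_k$ or $T_k$. Two sets $A,B\subseteq\Omega^*$ *cross* if the four *quadrants* $A\cap B$, $A\cap B^c$, $A^c\cap B$ and $A^c\cap B^c$ are nonempty. Two constraints $k\ne k'$ cross if some set in $\mathscr A_k$ crosses some set in $\mathscr A_{k'}$.

**Definition II.3.** A hybrid model is a *forest model* if both of the following hold.

- **(F1)** Each $h_k$ takes only two values on $\Omega^*$. Each ball whose statistic has at least three values is a total variation ball.
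- **(F2)** The constraints can be divided into groups such that no two constraints in the same group cross and the groups are *independent*. This means that whenever one atom is chosen from the algebra generated by each group, the chosen atoms have a common point.

Independence here is a property of sets. No stochastic independence is assumed. The name refers to the representation of a non-crossing family of sets by a tree [18].

A band combined with one total variation ball on the whole observation is a forest model. So is a band combined with nested $p$-point partitions. On a product alphabet, one such model may be imposed on each coordinate.

### C. Main Result

**Theorem II.1 (Dichotomy).** *Let $\Omega$ be finite.*

**(A)** *For a forest model, for all parameters and every $u\in(0,1)$, a maximizer of $D_u$ exists, and every maximizer is an FMR pair.*

*For every other hybrid model, both of the following hold.*

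**(B1)** *There are $c>0$ and a sequence of parameters along which $N$ is finite, $N\to\infty$, and $N_{\mathrm{LF}}\ge cN^2$. These classes have no least favorable pair at any sample size.*

**(B2)** *For some parameters, no pair maximizes $D_u$ for all $u\in(0,1)$.*

Part (A) is proved in Section III, and parts (B1) and (B2) in Section IV.

**Corollary II.2.** *For a hybrid model on a finite alphabet, the following are equivalent:*

1. *It is a forest model.*
2. *An FMR pair exists for all parameters.*
3. *A common maximizer of all $D_u$ exists for all parameters.*
4. *$N_{\mathrm{LF}}=o(N^2)$ as $N\to\infty$, uniformly over the parameters.*

*Proof.* For a forest model, (A) gives an FMR pair, so $N_{\mathrm{LF}}=N$. This pair maximizes every $D_u$ by (6) below. For any other model, (B1) excludes 2 and 4, and (B2) excludes 3. ∎

*Remark II.1.* The theorem classifies models. A model that is not a forest can still have FMR pairs at particular parameters. Likewise, the equivalence of 2 and 3 requires all parameters: for an individual pair of convex classes it can fail [13].

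## III. Finite-Sample Minimax Tests for Forest Models

Sections III-A and III-B apply to arbitrary standard Borel spaces. The *power function* of a pair $(P,Q)$ is
$$\beta(a)=\max\{\mathbb E_Q[\psi]:\psi\text{ a test},\ \mathbb E_P[\psi]\le a\},\qquad a\in[0,1].$$
It is continuous, concave and nondecreasing. The maximum is attained by Neyman–Pearson tests, which can be chosen jointly measurable in $a$ and the observation.

### A. From One Sample to Many

**Definition III.1.** A pair $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ with power function $\beta$ is *matched* if there is a jointly measurable family of tests $\phi_a$, $a\in[0,1]$, such that
$$\mathbb E_{G_0}[\phi_a]\le a,\qquad \mathbb E_{G_1}[\phi_a]\ge\beta(a)\qquad\text{for all }G_j\in\mathscr G_j.\tag{4}$$

The tests $\phi_a$ need not be thresholds of a common statistic. The multi-sample test therefore updates a conditional false alarm level, a device familiar from adaptive trial design [19].

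Let $\beta_m$ be the power function of $(\hat G_0^m,\hat G_1^m)$, with $\beta_0(a)=a$, and let $\psi_{m,a}$ be its Neyman–Pearson test of level $a$. Start from $a_0=a$. For $i=1,\dots,n$, put $m=n-i$ and define
$$s_i(z)=\int\psi_{m+1,a_{i-1}}(y,z)\,\hat G_0(dy),\qquad a_i=\int_{\Omega^m}\phi_{s_i(z)}(Y_i)\,\hat G_0^m(dz).\tag{5}$$
For $m=0$, the space $\Omega^m$ is a single point. The test decides for $\mathcal H_1$ with probability $a_n$.

**Lemma III.1.** *For a matched pair, the test (5) has false alarm probability at most $a$ and power at least $\beta_n(a)$ throughout the classes. Hence the pair is FMR. It maximizes every $D_u$, and every maximizer of any one $D_u$ is also matched.*

*Proof.* Under $\mathcal H_0$, (4) gives
$$\mathbb E[a_i\mid Y_1,\dots,Y_{i-1}]\le\int s_i\,d\hat G_0^m\le a_{i-1}.$$
Thus $\mathbb E[a_n]\le a$.

For fixed $Y_1,\dots,Y_i$, the function $z\mapsto\phi_{s_i(z)}(Y_i)$ is a test of level $a_i$ for $\hat G_0^m$. Its power under $\hat G_1^m$ is at most $\beta_m(a_i)$. Under $\mathcal H_1$ it follows that
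$$\begin{aligned}
\mathbb E[\beta_m(a_i)\mid Y_1,\dots,Y_{i-1}]&\ge\int\beta(s_i(z))\,\hat G_1^m(dz)\\
&\ge\iint\psi_{m+1,a_{i-1}}(y,z)\,\hat G_1(dy)\,\hat G_1^m(dz)=\beta_{m+1}(a_{i-1}).
\end{aligned}$$
Iterating gives $\mathbb E[a_n]\ge\beta_n(a)$. Now choose $a$ to minimize $\pi_0a+\pi_1(1-\beta_n(a))$. The minimum is the Bayes error of the matched pair, so (1) holds.

For the remaining claims, direct integration gives
$$D_u(G_0,G_1)=u(1-u)\int_0^\infty t^{u-2}R(t)\,dt,\qquad R(t)=\int\min(tg_0,g_1)\,d\mu.\tag{6}$$
Here $R(t)=\min_a\{ta+1-\tilde\beta(a)\}$, where $\tilde\beta$ is the power function of $(G_0,G_1)$. By (4), $\tilde\beta\ge\beta$. The matched pair therefore maximizes every $R(t)$, and hence every $D_u$. Any other maximizer of a $D_u$ has the same $R(t)$ for almost all $t$, and by continuity for all $t$. Concave duality gives $\tilde\beta=\beta$, so that pair is matched by the same tests. ∎

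*Remark III.1.* The proof uses only that the conditional law of each $Y_i$, given the past, belongs to the class. The error guarantees therefore also hold for such dependent sequences.

### B. Independent Groups

The following form of Blackwell's theorem [20], [21] is needed. If two pairs are defined on standard Borel spaces and the power function of the first dominates that of the second, then a Markov kernel maps the first pair to the second.

**Theorem III.2 (Unknown dependence).** *Let $\Omega=\Omega_1\times\dots\times\Omega_q$ be a product of standard Borel spaces. For each $c$, suppose that the classes $\mathscr G_{0,c},\mathscr G_{1,c}$ on $\Omega_c$ contain a pair satisfying (2), with power function $\beta^{(c)}$. Let $\mathscr G_j$ consist of all distributions whose $c$-th marginal lies in $\mathscr G_{j,c}$ for every $c$. Then $\mathscr G_0\times\mathscr G_1$ contains a matched pair. Its power function $\beta$ is the least concave majorant of $\max_c\beta^{(c)}$.*

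*Proof.* By monotone limits, (2) also holds for the events $\{\hat l\ge t\}$, $t\in[0,\infty]$. The randomized threshold tests of coordinate $c$ therefore satisfy (4) with $\beta^{(c)}$ in place of $\beta$.

The set where $\beta=\max_c\beta^{(c)}$ is closed and contains $0$ and $1$. For $a$ in this set, let $\phi_a$ be the threshold test of the first coordinate attaining the maximum. On each complementary interval, $\beta$ is affine, and $\phi_a$ is defined by linear interpolation between the endpoint tests. This family is jointly measurable and satisfies (4).

On $[0,1]$, take the uniform distribution and the distribution with distribution function $\beta$. This pair has power function $\beta\ge\beta^{(c)}$. By Blackwell's theorem, a kernel maps it to the given pair on $\Omega_c$. As in [16], apply these $q$ kernels conditionally independently. The resulting pair lies in $\mathscr G_0\times\mathscr G_1$. Its power function is at most $\beta$ by construction, and at least $\beta$ by (4). ∎

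### C. A Single Group

Assume (F1). On distributions over $\Omega^*$, each constraint can be written as
$$G(A)\le F_k(A)+\rho_k\qquad\text{for all }A\in\mathscr A_k,\tag{7}$$
with a probability measure $F_k$ on $\mathscr A_k$ and $\rho_k\in[0,1]$. For a total variation ball this is the definition. Any other constraint has a two-atom algebra and confines the probability of one atom to a closed subinterval of $[0,1]$. The midpoint and half-length of that interval give (7).

The next lemma converts optimality for one objective into optimality for all its threshold events. It uses the uncrossing technique of polymatroid theory [18].

**Lemma III.3.** *Let a class on a finite set be defined by pairwise non-crossing constraints of the form (7). If $P$ maximizes $\mathbb E_G[\alpha]$ over the class, then it maximizes $\mathbb E_G[\theta(\alpha)]$ for every nondecreasing $\theta:\mathbb R\to\mathbb R$. Any two nonempty classes of this kind contain a pair satisfying (2).*

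*Proof.* Write nonnegativity as $G(\{\omega\}^c)\le1$. By linear programming duality, $\alpha$ is a constant plus a nonnegative combination of indicators of sets whose inequalities are active at $P$.

For fixed $k$, the active sets are closed under unions and intersections, because $P-F_k$ is additive and at most $\rho_k$. The nonempty upper level sets of the contribution of constraint $k$ are unions of intersections of active sets, and so are active. This contribution can therefore be rewritten using a chain of active sets. Sets in a chain do not cross, and the complement of a point crosses no set. Hence no two sets in the new representation cross.

Fix a point $\omega_0$. Replace $1_A$ by $1-1_{A^c}$ whenever $\omega_0\in A$, and collect terms. This gives
$$\alpha=\alpha(\omega_0)+\sum_{S\in\mathscr L}\lambda_S1_S,$$
where the sets in $\mathscr L$ are nonempty and pairwise nested or disjoint, $\lambda_S\ne0$, and $P$ maximizes each $\lambda_SG(S)$. Put
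$$t_S=\alpha(\omega_0)+\sum_{S'\in\mathscr L:\,S'\supseteq S}\lambda_{S'}.$$
The sets containing a given point form a chain, so telescoping yields
$$\theta(\alpha)=\theta(\alpha(\omega_0))+\sum_{S\in\mathscr L}\big[\theta(t_S)-\theta(t_S-\lambda_S)\big]1_S.$$
Each coefficient is zero or has the sign of $\lambda_S$. Thus $P$ maximizes the expectation of every term.

For the last claim, consider $\mathbb E_{G_0}[w^2]+\mathbb E_{G_1}[(1-w)^2]$ over functions $w$ with values in $[0,1]$. It is convex in $w$ and linear in $(G_0,G_1)$, on compact convex sets, so it has a saddle point $(w,\hat G_0,\hat G_1)$. Pointwise minimization gives $w=\hat g_1/(\hat g_0+\hat g_1)$ wherever the denominator is positive. Hence $\hat l=w/(1-w)$ is a version of the likelihood ratio. The first claim, applied to $w^2$ and to $(1-w)^2$, gives (2). ∎

*Proof of Theorem II.1(A).* Let $\Omega_c$ be the set of atoms of group $c$. By Lemma III.3, the constraints of that group define classes on $\Omega_c$ that satisfy (2). Theorem III.2 gives a matched pair on $\prod_c\Omega_c$.

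By independence, the natural map $\Omega^*\to\prod_c\Omega_c$ is onto. A right inverse carries the matched pair into $\mathscr G_0\times\mathscr G_1$ without changing its power function. In the other direction, the kernel $M$ followed by the natural map sends each $\mathscr G_j$ into the corresponding class of Theorem III.2, by (3). The tests $\phi_a$ thus pull back to $\Omega$ and still satisfy (4). Lemma III.1 completes the proof. ∎

## IV. The Quadratic Gap

### A. A Sufficient Condition

The lower bounds come from one mechanism. One admissible pair allows almost no evidence for $\mathcal H_0$ in a single observation, and another allows almost none for $\mathcal H_1$. A least favorable pair of any enlargement must have both defects.

**Definition IV.1.** A *witness* for a model is a family of parameters, indexed by all small $\varepsilon>0$, with the following properties. The constants $c,C>0$ do not depend on $\varepsilon$.

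- **(W1)** Some function $Z$ with $|Z|\le C$ satisfies $\mathbb E[Z]\le0$ throughout $\mathscr G_0$. It satisfies $\mathbb E[Z]\ge c\varepsilon$ and $\mathbb E[Z^2]\le C\varepsilon$ throughout $\mathscr G_1$.
- **(W2)** There are $G,G'\in\mathscr G_0$ and $Q\in\mathscr G_1$ with $G\le(1+C\varepsilon)Q$ and $Q\le(1+C\varepsilon)G'$.

The witness is *one-sided* if $Z\ge0$ almost surely under every member of $\mathscr G_1$.

**Lemma IV.1.** *For a witness, $N$ is of order $1/\varepsilon$ and $N_{\mathrm{LF}}\ge1/(2C^2\varepsilon^2)$. Hence (B1) holds. For a one-sided witness, (B2) also holds.*

*Proof.* Put $\lambda=\min\{1/(2C),c/(4C)\}$ and $W=1+\lambda Z\ge1/2$. Throughout $\mathscr G_0$, $\mathbb E[W]\le1$. Throughout $\mathscr G_1$,
$$\mathbb E[1/W]\le1-\lambda\mathbb E[Z]+2\lambda^2\mathbb E[Z^2]\le1-\lambda c\varepsilon/2.$$
Decide for $\mathcal H_1$ when $\prod_iW(Y_i)\ge4$. By Markov's inequality, the two errors are at most $1/4$ and $4e^{-n\lambda c\varepsilon/2}$. Thus $N=O(1/\varepsilon)$. Conversely, two errors of at most $1/4$ require $D_{\mathrm{TV}}(G^n,Q^n)\ge1/2$. Since $D_{\mathrm{TV}}(G,Q)\le C\varepsilon$, this gives $N\ge1/(2C\varepsilon)$.

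Let $(\hat G_0,\hat G_1)$ be least favorable at sample size $m$ for some enlargement. Put $\gamma=1+C\varepsilon$ and take $\pi_1/\pi_0=\gamma^m$. By (W2), the Bayes error of $(G^m,Q^m)$ equals $\pi_0$. The Bayes error of the least favorable pair is then also $\pi_0$, which forces $\hat G_0^m\le\gamma^m\hat G_1^m$. Evaluating on sets $A^m$ gives $\hat G_0\le\gamma\hat G_1$. The pair $(G',Q)$ gives $\hat G_1\le\gamma\hat G_0$ in the same way.

Consequently $|\hat l-1|\le C\varepsilon$. The Kullback–Leibler divergence of the pair is at most its $\chi^2$-divergence, and hence at most $C^2\varepsilon^2$. Pinsker's inequality gives
$$D_{\mathrm{TV}}(\hat G_0^n,\hat G_1^n)\le C\varepsilon\sqrt{n/2}.$$
The enlargement therefore needs at least $1/(2C^2\varepsilon^2)$ samples. For small $\varepsilon$ this exceeds $N$, so the original classes have no least favorable pair at any sample size.

Finally, suppose that $(P_0,P_1)$ maximizes every $D_u$. Comparison with $(G,Q)$ as $u\downarrow0$ gives $P_0[p_1>0]=1$. Comparison with $(G',Q)$ as $u\uparrow1$ gives $P_1[p_0>0]=1$. Thus $P_0$ and $P_1$ have the same null sets. For a one-sided witness this implies $\mathbb E_{P_0}[Z]>0$, contradicting (W1). ∎

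### B. Moment Constraints and Divergence Balls

In the rest of this section $\Omega$ is finite, and constraints that are not mentioned are vacuous.

**Lemma IV.2.** *If some $h_k$ takes at least three values on $\Omega^*$, the model has a one-sided witness.*

*Proof.* Choose $\omega\in\Omega^*$ at which $h_k$ is neither maximal nor minimal, and put $Z=h_k-h_k(\omega)$. Some edge of $K$ leads from the vertex of $\omega$ to a vertex with a larger value of $h_k$. Let $\omega_+$ represent that vertex. Choose $\omega_-$ with $Z(\omega_-)<0$, and put $b=-Z(\omega_+)/Z(\omega_-)$. Define
$$G=\delta_\omega,\qquad Q=(1-\varepsilon)\delta_\omega+\varepsilon\delta_{\omega_+},\qquad G'=(1-\varepsilon-b\varepsilon)\delta_\omega+\varepsilon\delta_{\omega_+}+b\varepsilon\delta_{\omega_-}.\tag{8}$$

Under $\mathcal H_0$, impose $\mathbb E[Z]=0$. Under $\mathcal H_1$, pin every constraint at $Q$. Then (W2) holds. An edge is a face of $K$, so every member of $\mathscr G_1$ is supported on points mapped into that edge. There $0\le Z\le Z(\omega_+)$, and $\mathbb E[Z]=\varepsilon Z(\omega_+)$. This proves (W1) and one-sidedness. ∎

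**Lemma IV.3.** *Suppose that the statistic of some ball has at least three values and that the ball is not a total variation ball. Then the model has a witness, and (B2) holds.*

*Proof.* See Appendix A. ∎

### C. Crossing Constraints

Assume (F1). Each $A\in\mathscr A_k$ then has an extension $h_A\in V$ that equals $1_A$ on $\Omega^*$. It is an affine function of $h_k$, or the indicator of a set of values of $T_k$, and $0\le h_A\le1$.

**Lemma IV.4.** *Assume (F1), and let $A\in\mathscr A_k$ and $B\in\mathscr A_{k'}$ cross, with $k\ne k'$. For $v\in V$, let $m_{ij}$ be the minimum of $v$ on the quadrant $\{1_A=i,\ 1_B=j\}$. Unless the model has a one-sided witness,*
$$m_{00}+m_{11}=m_{01}+m_{10}.\tag{9}$$

*Proof.* Suppose that (9) fails. Replacing $A$ by its complement if necessary, assume that the right side is larger. After subtracting a combination of $1$, $h_A$ and $h_B$ from $v$,
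$$m_{00}=m_{10}=m_{11}=0<m_{01}.$$
Put $Z=h_A-h_B$. On $\Omega^*$, $v\ge0$, and $v=0$ implies $Z\ge0$. By (3), both statements hold on all of $\Omega$.

Let $\delta_{ij}$ be the point mass at a minimizer in quadrant $ij$, and define
$$G=\tfrac12(\delta_{00}+\delta_{11}),\qquad Q=(1-\varepsilon)G+\varepsilon\delta_{10},\qquad G'=(1-2\varepsilon)G+\varepsilon(\delta_{10}+\delta_{01}).\tag{10}$$
Under $\mathcal H_1$, pin every constraint at $Q$. Each member of $\mathscr G_1$ has $\mathbb E[v]=0$ and $\mathbb E[Z]=\varepsilon$. Hence $0\le Z\le1$ almost surely, and $\mathbb E[Z^2]\le\varepsilon$.

Under $\mathcal H_0$, use only the constraints $k$ and $k'$. If $\mathscr A_k$ has two atoms, pin constraint $k$ at $G$. Otherwise it is a total variation ball. In that case, give it total variation radius $1/2$ and center it at the law of $T_k$ under $\frac12(\delta_{00}+\delta_{01})$. In both cases, the constraint admits $G$ and $G'$ and implies $\mathbb E[h_A]\le1/2$.

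Treat $k'$ in the same way, using $\frac12(\delta_{11}+\delta_{01})$. This admits $G$ and $G'$ and implies $\mathbb E[h_B]\ge1/2$. Thus $\mathbb E[Z]\le0$ throughout $\mathscr G_0$, and (W2) follows from (10). ∎

*Proof of Theorem II.1(B1) and (B2).* If (F1) fails, Lemmas IV.1–IV.3 apply. If (F1) holds but some instance of (9) fails, Lemmas IV.1 and IV.4 apply. It remains to show that (F1) and all the identities (9) together imply (F2).

Let $A$ and $B$ be as in Lemma IV.4, and let $S$ be a nonempty set in the algebra of any constraint. Applying (9) to $v=-h_S$ gives the following fact.

> $(\ast)$ The set $S$ meets either all four quadrants, or exactly the two quadrants that form one of $A$, $A^c$, $B$, $B^c$.

*Step 1: If two constraints cross, every atom of one crosses every atom of the other.* Let $A\in\mathscr A_k$ and $B\in\mathscr A_{k'}$ cross. An atom $E$ of $\mathscr A_k$ lies in $A$ or in $A^c$, so by $(\ast)$ it meets both $B$ and $B^c$. Its complement contains $A^c$ or $A$, and so meets both as well. Thus $E$ crosses $B$. Repeating the argument for the crossing pair $E,B$ shows that every atom of $\mathscr A_{k'}$ crosses $E$.

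*Step 2: Being equal or non-crossing is an equivalence relation on the constraints.* Suppose that $k$ and $k'$ cross through $A$ and $B$, while a third constraint crosses neither. Let $S$ be an atom of the third constraint. Since $S$ does not cross $A$, one of $S,S^c$ lies in $A$ or in $A^c$. Likewise, one of them lies in $B$ or in $B^c$. By $(\ast)$, these cannot be the same set, since it would lie in a single quadrant. But then $S\cup S^c$ misses a quadrant, which is impossible.

*Step 3: The equivalence classes are independent.* Otherwise, there is a minimal family $E_1,\dots,E_r$ of atoms of distinct constraints that has empty intersection and is not contained in one group. Number it so that $E_1$ and $E_2$ come from different groups. They cross by Step 1. Apply (9) with $A=E_1$, $B=E_2$ and
$$v=\sum_{i\ge3}(1-h_{E_i}).$$
The empty intersection gives $m_{11}\ge1$. Minimality gives $m_{10}=m_{01}=0$, and clearly $m_{00}\ge0$. This contradicts (9). Hence (F2) holds. ∎

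*Remark IV.1.* Exact equalities among the parameters are not essential for (B1). Replace each pinned constraint by a small interval or a small positive radius. As this slack tends to zero, the compact classes decrease to the original ones. For sufficiently small slack, (W1) therefore holds for $Z-c\varepsilon/4$ with adjusted constants, and (W2) is unaffected.

### D. Sharpness

The standard separation argument gives a matching upper bound.

**Proposition IV.5.** *For compact convex classes on a finite alphabet, $N_{\mathrm{LF}}\le12N^2$.*

*Proof.* Assume $N<\infty$, and let $\Delta$ be the total variation distance between the classes. Then $N\Delta\ge1/2$. By the minimax theorem, there are a test $\phi$ and a number $a$ with
$$\mathscr G_0\subseteq\{G:\mathbb E_G[\phi]\le a\},\qquad \mathscr G_1\subseteq\{G:\mathbb E_G[\phi]\ge a+\Delta\}.$$
A single moment constraint is a forest model, since $K$ is a segment. The enlarged classes therefore have an FMR pair. Compare the sample mean of $\phi$ with $a+\Delta/2$. By Hoeffding's inequality, both errors are at most $e^{-n\Delta^2/2}$, which is below $1/4$ for $n=12N^2$. ∎

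## V. Infinite Observation Spaces

Let $\Omega$ be an infinite standard Borel space. The classes now consist of Borel probability measures, which may have atoms. A model has at least one constraint and may contain:

- finitely many nonconstant Borel moment functions whose joint range is compact;
- finitely many balls on the whole observation, so that $T_k$ is the identity;
- a band $L\le G\le U$, whose parameters are finite measures, where $U$ may be omitted.

When there are only moment constraints, $K$ is the convex hull of their joint range, and $\Omega^*$ is the preimage of its extreme points.

**Theorem V.1.** *For such a model, conclusion (A) of Theorem II.1 holds in the following three cases.*

1. *There is no ball and no band, and (F1) and (F2) hold.*
2. *There is a band and no ball. Each moment function takes two values on $\Omega$, and no two of the resulting level sets cross.*
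3. *There is exactly one ball, and it is a total variation ball. A band is optional, and each moment function is constant outside a single point.*

*In every other case, conclusion (B1) holds.*

*Proof.* See Appendix B. ∎

Total variation, band and $p$-point classes are each finite-sample minimax robust. By Theorem V.1, a band can be combined with either of the other two. In contrast, combining a total variation ball with one bound on the probability of a set already produces the quadratic gap, provided the set and its complement each have at least two points. So does intersecting two total variation balls.

## VI. Examples

### A. Two Sensors with Unknown Dependence

Let $Y=(X_1,X_2)\in\{0,1\}^2$, with
$$G_0[X_1=1]\le\tfrac12,\quad G_0[X_2=1]\le\tfrac16,\qquad G_1[X_1=1]\ge\tfrac56,\quad G_1[X_2=1]\ge\tfrac12.$$
This is a forest model with two groups. The power function in Theorem III.2 has corners $(\frac16,\frac12)$ and $(\frac12,\frac56)$. It is attained by the following pair.

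| $(X_1,X_2)$ | $00$ | $10$ | $11$ | $01$ |
|---|---|---|---|---|
| $\hat G_0$ | $1/2$ | $1/3$ | $1/6$ | $0$ |
| $\hat G_1$ | $1/6$ | $1/3$ | $1/2$ | $0$ |

For $n=3$ and equal priors, the minimax error is $50/216$. Either sensor alone gives $59/216$. Using both sensors thus helps even under the worst dependence between them.

No pair in these classes satisfies (2). Such a pair would be matched and would have the same power function. Its threshold tests of levels $\frac16$ and $\frac12$ would satisfy (4) and be nested, $\phi\le\phi'$. By the Neyman–Pearson lemma for the tabulated pair, $\phi=X_2$ and $\phi'=X_1$ on $\{00,10,11\}$.

Adding a small positive multiple of $\delta_{01}+\delta_{10}-\delta_{00}-\delta_{11}$ to either tabulated distribution preserves its marginals. By (4), both tests must therefore integrate to zero against this signed measure. This forces $\phi(01)=1$ and $\phi'(01)=0$, contradicting $\phi\le\phi'$.

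By Blackwell's theorem, the tabulated pair nevertheless minimizes every $f$-divergence. The equivalence between this property and (2), stated in [1, Sec. II-B] on the basis of the capacity result in [3], does not extend to arbitrary convex classes.

### B. Moment Classes

On $[-1,1]$, let $\mathcal H_0$ specify $\mathbb E[Y]=0$ and $\mathbb E[Y^2]\le2\varepsilon$. Let $\mathcal H_1$ specify $\mathbb E[Y]=\mathbb E[Y^2]=\varepsilon$. This is a witness with $Z=Y$ and the distributions (8) on $\{-1,0,1\}$. Order $1/\varepsilon$ samples suffice, whereas every enlargement with LFDs needs at least order $1/\varepsilon^2$.

### C. P-point Classes

The example in [1] imposes $G_0([-5,3])\le0.3$ and $G_1([0,3])\ge0.8$. It is reported there as not FMR, because the computed LFDs vary with $u$. The two sets are nested, however, so Theorem V.1 shows that an FMR pair exists.

To obtain one, give weights $0.3$ and $0.8$ to any common distribution on $[0,3]$, and give the remaining weights to any common distribution outside $[-5,3]$. The test $1_{[0,3]}$, mixed with constant tests, shows that every such pair is matched. The maximizer of $D_u$ is thus not unique. The diagnostic of Corollary II.2 concerns the existence of a common maximizer, and variation among individual maximizers does not exclude one.

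## VII. Conclusion

Hybrid uncertainty models on finite alphabets have been shown to fall into two types. For forest models, the asymptotic design always yields finite-sample LFDs, and the recursion (5) gives an exactly minimax test. This includes models in which Huber's ordering is impossible. For all other models, restoring LFDs by enlarging the classes can square the sample size.

The same dichotomy holds on infinite spaces for the constraints of Section V. For bands and balls on general statistics of an infinite observation space, only the sufficient condition of Theorem III.2 has been established.

## Appendix A: Proof of Lemma IV.3

Only the given ball is used, and it has radius zero under $\mathcal H_1$. Choosing one point in each level set of its statistic lifts any pair of laws of the statistic to $\Omega$, without changing likelihood ratios. Moreover, passing to a statistic cannot decrease $D_u$. It therefore suffices to take the statistic to be the identity. Label three of its values $1,2,3$.

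**The witness.** Put $\kappa_+=f'(1+)$, $\kappa_-=-f'(1-)$ and $\kappa=\kappa_++\kappa_-$. For $r>1>s>0$, define
$$b_1=\frac1{f(r)+\kappa_-(r-1)},\qquad b_2=\frac1{f(s)+\kappa_+(1-s)},$$
$$x_1=b_1(r-1),\quad x_2=b_2(1-s),\qquad e_1=b_1f(r)-\kappa_+x_1,\quad e_2=b_2f(s)-\kappa_-x_2.$$
Then $e_1,e_2\ge0$ and
$$\kappa x_1+e_1=\kappa x_2+e_2=1.\tag{11}$$
Since $f$ is nonlinear on at least one side of $1$, the numbers $r$ and $s$ can be chosen so that $\max(e_1,e_2)>0$.

Let $G_{y,z}$ give masses $\varepsilon b_1y$, $\varepsilon b_2z$ and $1-\varepsilon b_1y-\varepsilon b_2z$ to the three points. Set
$$F=G_{1,1},\qquad G=G_{1,s},\qquad G'=G_{r,1},\qquad Q=G_{r,s}.$$
Both $D_f(G,F)$ and $D_f(G',F)$ equal $\varepsilon+o(\varepsilon)$. Let $\mathscr G_0$ be the ball about $F$ whose radius $\rho$ is the larger of the two, and let $\mathscr G_1=\{Q\}$. Then (W2) holds.

Choose subgradients $\sigma_1$ of $f$ at $r$ and $\sigma_2$ at $s$. At $1$, choose the subgradient $\sigma_3=\kappa_+$ if $x_2\ge x_1$, and $\sigma_3=-\kappa_-$ otherwise. Put
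$$Z_0=(\sigma_1-\sigma_3)1_{\{1\}}+(\sigma_2-\sigma_3)1_{\{2\}}.$$
The three subgradient inequalities, together with $f'(\infty)\ge\sigma_3$, give for every distribution $H$
$$D_f(H,F)\ge\varepsilon\Phi+\mathbb E_H[Z_0]-\mathbb E_Q[Z_0],\qquad \Phi=b_1f(r)+b_2f(s)+\sigma_3(x_2-x_1).$$

If $x_2\ge x_1$, then (11) gives $\Phi=1+e_1$ and $e_1\ge e_2$. Otherwise it gives $\Phi=1+e_2$ and $e_2\ge e_1$. Hence $c=(\Phi-1)/2$ is positive. For small $\varepsilon$, $\rho\le(1+c)\varepsilon$. The function
$$Z=Z_0-\mathbb E_Q[Z_0]+c\varepsilon$$
then has nonpositive mean throughout $\mathscr G_0$. It is bounded, with $\mathbb E_Q[Z]=c\varepsilon$ and $\mathbb E_Q[Z^2]=O(\varepsilon)$. This proves (W1).

**Dependence on $u$.** Choose points of differentiability $r_1<r_2<r_3$ of $f$ with distinct derivatives and $r_1<1<r_3$. Choose a distribution $F$ with positive masses $F_i$ on the three points such that $\sum_ir_iF_i=1$, and put $P_i=r_iF_i$. Let $\mathscr G_0$ be the ball about $F$ of radius $D_f(P,F)$.

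Put $\alpha_i=b+f'(r_i)$, with $b$ large enough to make these numbers positive, and extend $\alpha$ by the value $\alpha_1$ elsewhere. By convexity, $P$ maximizes $\mathbb E_H[\alpha]$ over the ball. Let $\mathscr G_1=\{Q\}$, with $Q$ proportional to $\alpha^2P$. For $H\in\mathscr G_0$, the Cauchy–Schwarz inequality gives
$$D_{1/2}(H,Q)^2\le\mathbb E_H[\alpha]\,\mathbb E_Q[1/\alpha]\le\mathbb E_P[\alpha]\,\mathbb E_Q[1/\alpha]=D_{1/2}(P,Q)^2,$$
with equality only for $H=P$.

For $u\ne1/2$, the vectors $1$, $\alpha$ and $\alpha^{2u}$ are linearly independent on the three points. Hence some $w\in\mathbb R^3$ satisfies
$$\sum_iw_i=0,\qquad\sum_iw_i\alpha_i<0,\qquad\sum_iw_i\alpha_i^{2u}>0.$$
For small $t>0$, the distribution $P+tw$ lies in the ball and has a larger $D_u$ than $P$. No common maximizer exists. ∎

## Appendix B: Proof of Theorem V.1

Lemma IV.1 and the witness of Appendix A do not require a finite alphabet.

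**Moment constraints only.** If (F1) holds, then $K$ is a polytope. Choose one preimage of each vertex. A triangulation of $K$ gives a Borel kernel into this finite set that satisfies (3). The proofs in Sections III-C and IV-C then apply unchanged.

Suppose that (F1) fails for $h_k$. Let $K'$ be the convex hull of the two faces on which $h_k$ is minimal and maximal. It is compact and omits an extreme point of $K$. Some closed Euclidean ball therefore contains $K'$ but not $K$. Let $o$ be its center, and let $w$ be a point of $K$ farthest from $o$. Then $w\notin K'$. Also, $w$ is extreme, so it is the image of some $\omega\in\Omega$. Maximality of the distance gives
$$\|z-w\|^2\le2\langle z-w,\,o-w\rangle,\qquad z\in K.\tag{12}$$

Use the construction of Lemma IV.2 with this $\omega$, taking $\omega_+$ and $\omega_-$ to be a maximizer and a minimizer of $h_k$. Every member of $\mathscr G_1$ has moment vector $w+O(\varepsilon)$. Taking expectations in (12) gives $\mathbb E[Z^2]=O(\varepsilon)$. This is a witness, so (B1) holds.

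**Necessity when a band or a ball is present.** Every singleton $\{Q\}$ is now an admissible class. Use it as $\mathscr G_1$ in each of the following cases.

- If a ball is not a total variation ball, Appendix A gives a witness.
- If a moment function takes three values, the distributions (8) on three corresponding points give a witness.
- Otherwise, suppose that two constraints other than the band cross, where a total variation ball carries the whole Borel $\sigma$-algebra. Choose one point in each quadrant. The distributions (10), with $Z=1_A-1_B$ and the class $\mathscr G_0$ of Lemma IV.4, give a witness.

Two total variation balls always cross. A total variation ball crosses a two-valued moment constraint unless one of its level sets is a single point. Only cases 2 and 3 remain.

**Sufficiency in cases 2 and 3.** The following form of the Huber–Strassen theorem [3] is used. Let two weakly compact classes on a Polish space have upper probabilities $\nu_j(A)=\sup_{G\in\mathscr G_j}G(A)$. Suppose that
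$$\nu_j(A\cup B)+\nu_j(A\cap B)\le\nu_j(A)+\nu_j(B),\qquad\mathscr G_j=\{G:G\le\nu_j\}.\tag{13}$$
Then some pair in the classes satisfies (2).

The moment functions divide $\Omega$ into finitely many Borel cells. By the Borel isomorphism theorem, $\Omega$ has a compact metrizable topology, with the same Borel sets, in which these cells are open and closed. Each class $\mathscr G$ is then convex and weakly compact. It remains to verify (13) for its upper probability $\nu$.

Let $\alpha$ be a simple function. Refine the cells to a finite partition on each cell of which $\alpha$ is constant and the measures $L$, $U$ and the center $F$ are totally ordered. A missing lower bound is zero, and a missing $U$ or $F$ is ignored.

The cell probabilities of members of $\mathscr G$ satisfy the corresponding finite band, moment and total variation constraints. Conversely, every probability vector satisfying these finite constraints comes from a member of $\mathscr G$. To see this, on each cell interpolate from $L$ to $\min\{U,\max(L,F)\}$, and from there to $U$. If $U$ is missing, continue by adding a point mass. This path attains every admissible cell probability and stays within the band. Each measure on it lies entirely above or entirely below $F$ on that cell, so the total variation distance is determined by the cell probabilities.

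The finite constraints are pairwise non-crossing. By Lemma III.3, one member of $\mathscr G$ simultaneously maximizes $\mathbb E_G[\alpha]$ and all the probabilities $G[\alpha>t]$. For $\alpha=1_A+1_B$, this gives
$$\nu(A\cup B)+\nu(A\cap B)=\max_{G\in\mathscr G}\mathbb E_G[\alpha]\le\nu(A)+\nu(B).$$

Integrating over the levels $t$ also shows that every distribution $H\le\nu$ satisfies $\mathbb E_H[\alpha]\le\max_{G\in\mathscr G}\mathbb E_G[\alpha]$ for all simple $\alpha$. By uniform approximation, the same holds for continuous $\alpha$. The separation theorem then gives $H\in\mathscr G$.

This proves (13), and hence (2). Theorem III.2 with $q=1$ and Lemma III.1 give (A). ∎
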